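# The Exact Recovery Capacity of Any Strongly Connected Network for Deterministic Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast agents that exchange a fixed number of bits per round can minimize a sum of smooth, strongly convex functions after an unannounced outage has corrupted their messages. We consider deterministic algorithms with a common clock and unlimited memory, on a known, static, strongly connected network of point-to-point or broadcast channels. We show that recovery is governed by one number, $\Gamma=\min_{\mathcal P}b(\mathcal P)/|\mathcal P|$, where $b(\mathcal P)$ is the bandwidth per dimension that crosses a partition $\mathcal P$ of the agents. If the error is at most a constant times $2^{-\phi(t)}$ at every time $t\ge T$ after an outage of any length, then $\int_T^\infty\phi(t)t^{-2}dt\le\Gamma+\mathcal O(T^{-1/2})$. Conversely, for large $T$, every profile that stays below this budget by a fixed fraction and below a sufficiently small linear rate is attained. For one outage of at most $\Theta$ rounds, the best guaranteed exponent of linear convergence is $(1+o(1))\Gamma/\ln\Theta$ as $\Theta\to\infty$. The constant $\Gamma$ depends neither on the condition number nor on the directions of the links. The key tool is a network code that checks agreement and optimality with the same transmitted symbols.

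## I. Introduction

Agents that train a common model over digital links use the same few bits for two purposes. They refine the solution, and they keep agreeing on what their messages mean. The second purpose is usually taken for granted. Finite-bit methods with linear convergence [4]–[6] encode each message relative to a reference that the sender and the receiver update in lockstep. If some messages are corrupted and nobody notices, the references differ and the guarantees no longer apply.

Vasconcelos, Doan and Mitra [1] point out that transmitting quantization intervals can itself break a hard bit budget. They fix the codebook in advance, so that each message can be decoded on its own, and obtain the rate $\mathcal O(\log^2(k)/\sqrt k)$, improving on [2]. A recent primal-dual method reaches $\mathcal O(1/k)$ under unbiased quantization [3]. Self-healing methods converge linearly from any state, but they exchange real numbers [7]. Mismatch between a coder and a decoder has been studied for a single control loop [8]. Interactive codes [9] correct errors, with a recovery time that grows with the number of errors. See [10] for a recent survey. To our knowledge, none of these works determines how much bandwidth a network must spend on staying in agreement.

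Our main contribution is to determine this cost, with the exact asymptotic constant, for deterministic algorithms on every strongly connected network. Informally, to restore the $j$-th bit of the solution within $t_j$ rounds of any outage, the network needs
$$\sum_j \frac1{t_j}\le\Gamma .$$
This is also sufficient, up to a factor tending to one, when the deadlines are long compared with the time needed to compute the bits. With $b$ bits per dimension in each direction of each link, $\Gamma$ is $b$ times the edge connectivity. If each agent broadcasts one word to all its neighbors, as in the algorithm of [1], then $\Gamma=b$ on every connected graph.

The hard part is to attain $\Gamma$. The agents must keep checking that their estimates agree and that their gradients sum to zero. Running both checks along spanning trees can lose almost a factor of two, for example on a long ring. We construct a linear code for the second check whose kernel can carry the first. We then let fine digits of the estimate share symbols with much coarser digits of the gradients, which are being repeated often in any case.

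Several ideas come from elsewhere. The entropy argument behind the harmonic sum is that of priority encoding [11] and of the lower bound for harmonic broadcasting [12], both of which concern one-way transmission. Checking a state locally and repairing it on an alarm is standard in self-stabilization [13]. Equality testing on networks is studied in [14], [15]. Our code is built with the algebraic method of [16] and the orientation theorem of [17]. The self-healing method of [7] also has a transmitted signal that moves along the kernel of a Laplacian.

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $H(\cdot)$ is entropy in bits. The field with $p$ elements is $\mathbb F_p$. We write $\mathrm{proj}_{\mathcal B}$ for the projection onto a closed ball $\mathcal B$.

## II. Problem formulation

Agents $1,\dots,n$, with $n\ge2$, seek the minimizer $x^*$ of
$$f(x)=\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,$$
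where only agent $i$ knows $f_i$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_i(0)\|\le C$. The constants $\mu,L,C$ are known.

Put $\kappa=L/\mu$ and $R=C/\mu$, so that $\|x^*\|\le R$. Unlike [1], we bound the gradients at one point only. In the proofs we rescale so that $\mu=C=R=1$ and $L=\kappa$.

### A. Channels

A *channel* $e$ has one sender, a nonempty set of other agents as listeners, and an integer bandwidth $b_e\ge1$. In each round the sender chooses a word of $b_ed$ bits, which all the listeners receive. Let $V_e$ consist of the sender and the listeners. A point-to-point link is a channel with one listener.

**Assumption 2.** The channels are fixed and known, and the directed graph with an arc from each sender to each of its listeners is strongly connected. Rounds $k=0,1,\dots$ are synchronous, and every agent knows $k$.

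A channel *crosses* a partition $\mathcal P$ of the agents if $V_e$ meets at least two parts. Let $b(\mathcal P)$ be the sum of $b_e$ over the crossing channels. Define
$$\Gamma=\min_{\mathcal P:\,|\mathcal P|\ge2}\frac{b(\mathcal P)}{|\mathcal P|}. \tag{1}$$

### B. Outages and recovery

In a *deterministic algorithm*, the words that agent $i$ sends in round $k$ and its output $z_k^i$ are functions of $k$, of $f_i$, and of the words it received before round $k$. Memory and local computation are unrestricted. Write
$$\mathrm{err}_k=\max_i\|z^i_k-x^*\|.$$

An *outage of length $\theta\ge0$ ending at $k_0$* consists of rounds $k_0-\theta,\dots,k_0-1$. During it, each listener may receive arbitrary words. All other rounds are free of errors. The agents are not told whether or when an outage occurs.

Let $\phi:[T,\infty)\to[0,\infty)$ be nondecreasing, and let $\Theta\in\{1,2,\dots,\infty\}$. An algorithm is **$(\phi,T,\Theta)$-recovering** if
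$$\mathrm{err}_{k_0+t}\le R\,2^{-\phi(t)}\qquad\text{for all integers }t\ge T \tag{2}$$
for all costs satisfying Assumption 1, all $k_0$, and all outages of length at most $\Theta$ ending at $k_0$.

## III. Main results

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If a deterministic algorithm is $(\phi,T,\Theta)$-recovering with $T\ge2$, then for every finite $T'\ge T$,*
$$\int_T^{T'}\frac{\phi(t)}{t^2}\,dt\le\Big(1+\frac{16}{\sqrt T}\Big)\Big[\Gamma\Big(1+\frac{2T'}{\Theta}\Big)+\frac{2\log_2(6n\sqrt d)}{\sqrt T}\Big]. \tag{3}$$
*This holds even if (2) is required only for average consensus, that is, for costs $\frac\mu2\|x-\theta_i\|^2$.*

*(b) For every $\eta\in(0,1)$ there are $K$ and $T_0$, depending only on $\eta$, $d$, $\kappa$ and the network, with the following property. If $T\ge T_0$ and $\phi$ is nonnegative and nondecreasing with*
$$\phi(t)\le\frac tK\quad(t\ge T),\qquad\int_T^\infty\frac{\phi(t)}{t^2}\,dt\le(1-\eta)\Gamma, \tag{4}$$
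*then some deterministic algorithm is $(\phi,T,\infty)$-recovering. Its outputs always have norm at most $R$. It satisfies (2) even if the memories of the agents are arbitrary at time $k_0$.*

With $\Theta=\infty$, part (a) excludes $\phi(t)=\rho t$ for every $\rho>0$. Linear recovery becomes possible if we bound either the length of the outage or the accuracy required. We define the best exponent in each case.

- Let $\rho_1(\Theta)$ be the supremum of the $\rho$ for which some deterministic algorithm guarantees $\mathrm{err}_{k_0+t}\le4R\,2^{-\rho t}$ for all $t\ge0$ after any outage of length at most $\Theta$.
- Let $\rho_2(\varepsilon)$ be the supremum of the $\rho$ for which some deterministic algorithm guarantees $\mathrm{err}_{k_0+t}\le R\max\{4\cdot2^{-\rho t},\varepsilon\}$ for all $t\ge0$ after an outage of any length.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and fix the network, $d$ and $\kappa$. Then*
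$$\lim_{\Theta\to\infty}\rho_1(\Theta)\ln\Theta=\lim_{\varepsilon\to0}\rho_2(\varepsilon)\ln\ln\frac1\varepsilon=\Gamma .$$

**Remark 1.** The limit $\Gamma$ does not involve $\kappa$ or a spectral gap. It depends on a channel only through $V_e$ and $b_e$, so reversing links does not change it as long as the network stays strongly connected. The reason is that the scarce resource is the bandwidth for *checking* a solution. The cost of *computing* it enters only through $K$ and $T_0$.

**Remark 2.** The results are sharp asymptotically. We have not optimized $K$ and $T_0$, and we make no claim that the algorithm is practical. Part (a) also covers randomized algorithms that must satisfy (2) for every outcome of their coins. It does not cover guarantees in expectation, such as that of [1].

## IV. Analysis

We need four lemmas. The first is used for Theorem 1(a), and the other three for Theorem 1(b).

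### A. Every window of messages reveals the data

Fix a partition $\mathcal P$ attaining (1), and let $\nu=|\mathcal P|$. Choose one agent in each part. For $v=(v_1,\dots,v_\nu)\in[0,1)^{\nu d}$, give the agent chosen in part $l$ the cost $\frac12\|x-v_l/\sqrt d\|^2$. Give every other agent the cost $\frac12\|x\|^2$. The minimizer is
$$x^*(v)=\frac1{n\sqrt d}\sum_lv_l .$$
Let $Y_k(v)$ be the words sent in round $k$ on the crossing channels in the error-free execution. They consist of $B=\nu d\,\Gamma$ bits.

**Lemma 1.** *Let the algorithm be $(\phi,T,\Theta)$-recovering, and let $k\le\Theta$ and $t\ge T$. If $Y_m(v)=Y_m(\tilde v)$ for $k\le m<k+t$, then $\|v-\tilde v\|_\infty\le2n\sqrt d\,2^{-\phi(t)}$.*

*Proof.* Fix a part $l$, and let $v'$ be $\tilde v$ with $\tilde v_l$ replaced by $v_l$. For the agents of part $l$, take the error-free execution on $v$ as the reference. For the others, take the error-free execution on $\tilde v$.

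Run the algorithm on $v'$, with an outage in rounds $0,\dots,k-1$ that gives each agent the words of its reference. In the next $t$ rounds every agent continues to follow its reference. Indeed, a word passing between agents with different references travels on a crossing channel, where the two references agree.

An agent outside part $l$ therefore has the same output at time $k+t$ as in the error-free execution on $\tilde v$. By (2), this output is within $2^{-\phi(t)}$ of both $x^*(v')$ and $x^*(\tilde v)$. Hence $\|v_l-\tilde v_l\|\le2n\sqrt d\,2^{-\phi(t)}$. ∎

### B. A solution in digits

Let $A_0=\lceil n(\kappa+1+\sqrt d)\rceil$. A *step* is one error-free exchange of one bit on every channel.

**Lemma 2.** *For every integer $Q\ge2$ there are an integer $N_0$ and a deterministic protocol with the following property. After $N_0m$ steps, all agents know the same vectors $u_m,w_{1,m},\dots,w_{n,m}\in\mathbb Z^d$. These have norm at most $2A_0Q$ and satisfy $\sum_iw_{i,m}=0$. The partial sums*
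$$\hat x_m=\sum_{l\le m}Q^{-l}u_l,\qquad\hat g_{i,m}=\sum_{l\le m}Q^{-l}w_{i,l} \tag{5}$$
*satisfy*
$$\|\hat x_m-x^*\|\le A_0Q^{-m},\qquad\|\hat g_{i,m}-\nabla f_i(x^*)\|\le A_0Q^{-m}. \tag{6}$$

We call this protocol the *solver*. It is gradient descent with differential quantization, in the spirit of [5], [18]. The proof is in Appendix B.

### C. One code for two checks

Write $\Gamma=h/q$ with positive integers $h$ and $q$. Replace each channel $e$ by $qb_e$ *wires* $\sigma$, each with member set $V_\sigma=V_e$. By (1), every partition $\mathcal P$ with at least two parts is crossed by at least $h|\mathcal P|$ wires. A *labeling* $y=(y_\sigma)$ gives each wire an element of $\mathbb F_p$.

**Lemma 3.** *For every sufficiently large prime $p$ there are row vectors $a_\sigma\in\mathbb F_p^{1\times h}$ and linear maps $D_1,\dots,D_n$ from labelings to $\mathbb F_p^h$ with these properties.*

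1. *$D_i(y)$ depends only on the $y_\sigma$ with $i\in V_\sigma$.*
2. *The image of $(D_1,\dots,D_n)$ is exactly the set of $(w_1,\dots,w_n)$ with $\sum_iw_i=0$.*
3. *$D_i\big((a_\sigma u)_\sigma\big)=0$ for all $i$ and all $u\in\mathbb F_p^h$.*
4. *Let $u_1,\dots,u_n\in\mathbb F_p^h$. If $a_\sigma u_i=a_\sigma u_j$ whenever $i,j\in V_\sigma$, then $u_1=\dots=u_n$.*

*Proof.* By Proposition 1 in Appendix A, we can give each wire an *owner* $o(\sigma)\in V_\sigma$ so that, for every nonempty proper set $X$ of agents, at least $h$ wires have their owner in $X$ and a member outside $X$. The owner is a design device and need not be the sender.

Form a flow network with an arc of capacity one from $o(\sigma)$ to $\sigma$, and arcs of infinite capacity from $\sigma$ to its other members. Every cut separating two agents has capacity at least $h$. By the max-flow min-cut theorem, there are $h$ simple paths from any agent to any other that share no wire.

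Define three matrices whose entries are independent indeterminates in the following positions and zero elsewhere:

- $M$, indexed by pairs of wires, in the positions $(\sigma,\tau)$ with $o(\sigma)\ne n$ and $o(\sigma)\in V_\tau$;
- $P$, with $h$ columns, in the rows $\sigma$ with $o(\sigma)=n$;
- $Z$, with $h$ rows, in the columns $\sigma$ with $n\in V_\sigma$.

Let $a_\sigma$ be the rows of $\mathsf A=(I-M)^{-1}P$, and let $c_\sigma$ be the columns of $\mathsf C=Z(I-M)^{-1}$. We claim that for every $i\ne n$, over the field of rational functions,
$$\operatorname{rank}\{a_\sigma:i\in V_\sigma\}=h,\qquad\operatorname{rank}\{c_\sigma:o(\sigma)=i\}=h. \tag{7}$$

For the first equality, take $h$ paths from $n$ to $i$ as above. Set $M_{\sigma\tau}=1$ when wire $\sigma$ follows wire $\tau$ on a path. Set $P_{\sigma l}=1$ when $\sigma$ is the first wire of path $l$. Set all other entries to zero. Then $M$ is nilpotent, and $a_\sigma$ is the $l$-th unit vector for the last wire of path $l$.

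For the second equality, take $h$ paths from $i$ to $n$ and define $M$ in the same way. Set $Z_{l\sigma}=1$ when $\sigma$ is the last wire of path $l$. Then $c_\sigma$ is the $l$-th unit vector for the first wire of path $l$.

In each case an $h\times h$ minor is nonzero at a point where $\det(I-M)=1$, which proves (7). Multiply the numerators of these $2(n-1)$ minors and $\det(I-M)$. The product is a nonzero integer polynomial, so it is nonzero at some integer point. At that point, $I-M$ is invertible and (7) holds modulo every sufficiently large prime.

Now define
$$D_i(y)=\sum_{o(\sigma)=i}c_\sigma\big((I-M)y\big)_\sigma\quad(i\ne n),\qquad D_n(y)=\sum_{o(\sigma)=n}c_\sigma y_\sigma-Zy .$$
Property 1 follows from the supports of $M$ and $Z$.

The rows of $M$ for wires owned by $n$ vanish, so $\sum_iD_i(y)=\mathsf C(I-M)y-Zy=0$. Conversely, let $\sum_iw_i=0$. By (7) there is a labeling $y'$ with $\sum_{o(\sigma)=i}c_\sigma y'_\sigma=w_i$ for all $i\ne n$. Then $y=(I-M)^{-1}y'$ has $D_i(y)=w_i$ for $i\neq n$, and hence also for $i=n$. This is property 2.

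The matrix $(I-M)\mathsf A=P$ vanishes on wires not owned by $n$. This gives property 3 for $i\ne n$, and the zero sum gives it for $i=n$.

For property 4, let $y_\sigma$ be the common value of $a_\sigma u_i$ over $i\in V_\sigma$. Row $\sigma$ of $I-M$ involves only wires that contain $o(\sigma)$. Therefore
$$\big((I-M)y\big)_\sigma=(Pu_{o(\sigma)})_\sigma=(Pu_n)_\sigma ,$$
where the last step holds because row $\sigma$ of $P$ is zero unless $o(\sigma)=n$. Thus $y=\mathsf Au_n$. It follows that $a_\sigma(u_i-u_n)=0$ whenever $i\in V_\sigma$, and (7) gives $u_i=u_n$. ∎

We apply the code separately to each of the $d$ coordinates. By property 2, fix a linear map $\alpha$ with $D_i(\alpha(W))=W_i$ for every zero-sum family $W=(W_1,\dots,W_n)$ of $h\times d$ matrices.

Suppose that agent $i$ holds its own zero-sum family $W^{[i]}$ and its own matrix $U^{[i]}\in\mathbb F_p^{h\times d}$. In the **test on $(W,U)$**, each member $i$ of each wire $\sigma$ computes
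$$y_\sigma^{[i]}=\alpha_\sigma(W^{[i]})+a_\sigma U^{[i]}\in\mathbb F_p^{1\times d}. \tag{8}$$
The sender of the channel transmits its value, and each listener compares it with its own. The test *passes* if all comparisons agree. It has two properties.

**(T1)** If the test on $(W,U)$ passes, then $\sum_iW_i^{[i]}=0$, whatever the $U^{[i]}$ are. Indeed, let $y$ be the agreed labeling. Properties 1 and 3 give $D_i(y)=W_i^{[i]}$, and these sum to zero by property 2.

**(T2)** If the tests on $(W,U)$ and $(W,0)$ both pass, then all $U^{[i]}$ are equal. This follows by subtracting the two labelings and applying property 4. When $W=0$, the first test alone suffices.

### D. A schedule of tests

Property (T2) needs a second test, and running it every time would halve the rate. The next lemma shows that it can be run rarely. A pair $(j,j')$ will mean a test on block $j$ of the gradient digits and block $j'$ of the solution digits. Index $0$ will mean a block of zeros.

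**Lemma 4.** *For every $\eta\in(0,1)$ there are $K_1$ and $S_1$ with the following property. Let $S\ge S_1$, and let $\psi\ge0$ be nondecreasing on $[S,\infty)$ with*
$$\psi(s)\le s/K_1,\qquad\int_S^\infty\psi(s)s^{-2}ds\le1-\eta .$$
*Then there is a sequence of pairs of nonnegative integers such that, for all $s\ge S$ and all integers $1\le j\le\psi(s)$, every window of $\lceil s\rceil$ consecutive terms contains*

1. *a pair with first entry $j$, and*
2. *a pair $(j'',j)$, where either $j''=0$, or $j''\le\psi(s)$ and the window also contains $(j'',0)$.*

*Proof.* Put $\gamma=\eta/8$, $K_1=4/\gamma^2$ and $s_m=S(1+\gamma)^m$ for $m\ge0$. Take $S_1$ so large that $\sum_ms_m^{-1/2}\le\gamma/2$ and $\sqrt s\ge2\log_2\lceil s/\gamma\rceil+2$ for all $s\ge S_1$. Define
$$n_m=\lfloor\psi(s_{m+1})\rfloor,\quad n_{-1}=0,\quad G_m=\{n_{m-1}+1,\dots,n_m\},\quad\pi_m=\frac{|G_m|}{s_m}+\frac1{\sqrt{s_m}} .$$
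Summation by parts gives
$$\sum_m\frac{|G_m|}{s_m}=\sum_mn_m\Big(\frac1{s_m}-\frac1{s_{m+1}}\Big)\le(1+\gamma)\sum_m\int_{s_{m+1}}^{s_{m+2}}\frac{\psi(s)}{s^2}\,ds\le(1+\gamma)(1-\eta).$$
Hence the partial sums $\Pi_m=\pi_0+\dots+\pi_m$ are at most $1-2\gamma$. With $\Pi_{-1}=0$, define the intervals
$$I_m'=[\Pi_{m-1},\Pi_m),\qquad I_m=\gamma+I_m',\qquad I_m''=1-\gamma+\gamma I_m' .$$
The first two families lie in $[0,1-\gamma)$, and the third lies in $[1-\gamma,1)$.

Let $(\omega_k)$ be the sequence of Proposition 2 in Appendix A. The $k$-th pair is determined by the position of $\omega_k$:

- on successive visits to $I_m$, the first entry cycles through $G_m$;
- on successive visits to $I_m'$, the second entry cycles through $G_m$;
- on successive visits to $I_m''$, the first entry cycles through $G_m$.

Each cycle has its own counter. Entries left unspecified, including those for an empty $G_m$, are $0$. In particular, a visit to $I''_m$ has second entry $0$.

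By Proposition 2 and the choice of $S_1$, any $\lceil s_m\rceil$ consecutive terms visit each of $I_m$ and $I_m'$ at least $|G_m|$ times. Likewise, any $\lceil s_m/\gamma\rceil$ consecutive terms visit $I_m''$ at least $|G_m|$ times.

Let $1\le j\le\psi(s)$, and let $m$ be such that $j\in G_m$. Then $s\ge s_m$, since otherwise $j\le n_{m-1}$. So the window contains a pair with first entry $j$. It also contains a pair $(j'',j)$ coming from a visit to $I_m'$.

Suppose that $j''\ne0$. Then $j''\in G_l$ for some $l$ such that $I_l$ meets $I_m'$. Thus $\gamma+\Pi_{l-1}<\Pi_m$, so $l\le m$ and
$$\gamma<\pi_l+\dots+\pi_m\le\frac{n_m}{s_l}+\frac\gamma2\le\frac{2s_m}{K_1s_l}+\frac\gamma2 .$$
This gives $s_l<\gamma s_m\le\gamma s$. The window therefore visits $I_l''$ at least $|G_l|$ times, and so it contains $(j'',0)$. Finally, $j''\le\psi(s_{l+1})\le\psi(s)$. ∎

## V. Proofs of Theorems 1 and 2

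### A. Proof of Theorem 1(a)

It suffices to treat finite $\Theta$, since the case $\Theta=\infty$ follows by letting $\Theta$ grow. Put $m_0=\lceil\sqrt T\rceil\ge2$ and $m_1=\lceil\sqrt{T'}\rceil$. For $m_0\le m\le m_1$ let $j_m=\lfloor\phi(m^2)\rfloor$, and let $j_{m_0-1}=0$.

In the setting of Lemma 1, draw $v$ uniformly from the grid of spacing $2^{-j_{m_1}}$ in $[0,1)^{\nu d}$. Let $X_j$ be the dyadic cube of side $2^{-j}$ that contains $v$. Then $H(X_j)=\nu dj$ for $j\le j_{m_1}$. Define
$$E_j(t)=\frac1\Theta\sum_{k=0}^{\Theta-1}H(Y_k,\dots,Y_{k+t-1}\mid X_j),\qquad g_j(t)=\frac{E_j(t)}t-\frac{B(t-1)}{2\Theta}.$$

We first show that $g_j$ is nonincreasing. The increment $\delta(t)=E_j(t+1)-E_j(t)$ is the average over $k$ of $H(Y_{k+t}\mid Y_k,\dots,Y_{k+t-1},X_j)$. Drop $Y_k$ from the conditioning and shift $k$ by one. This gives $\delta(t)\le\delta(t-1)+B/\Theta$ for $t\ge1$. So $\delta(t)-Bt/\Theta$ is nonincreasing, and $g_j(t)$ is the average of its first $t$ values.

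Next, let $a=\log_2(2n\sqrt d+2)$. By Lemma 1, any of the windows $Y$ of length $m^2$ leaves at most $2^{\nu da}$ possible values of $X_{j_m}$. Hence
$$H(Y\mid X_{j_{m-1}})-H(Y\mid X_{j_m})\ge H(X_{j_m}\mid X_{j_{m-1}})-H(X_{j_m}\mid Y)\ge\nu d\,(j_m-j_{m-1}-a).$$
Combining this with monotonicity,
$$g_{j_{m-1}}(m^2)\ge g_{j_m}(m^2)+\nu d\,\frac{j_m-j_{m-1}-a}{m^2},\qquad g_{j_m}(m^2)\ge g_{j_m}\big((m+1)^2\big).$$
We have $g_0(m_0^2)\le g_0(1)\le B$ and $g_{j_{m_1}}(m_1^2)\ge-Bm_1^2/(2\Theta)\ge-2BT'/\Theta$. Telescoping and dividing by $\nu d$ gives
$$\sum_{m=m_0}^{m_1}\frac{j_m-j_{m-1}}{m^2}\le\Gamma\Big(1+\frac{2T'}\Theta\Big)+\frac a{m_0-1}. \tag{9}$$

Let $\Delta_m=m^{-2}-(m+1)^{-2}$. By summation by parts, the left side of (9) is at least $\sum_mj_m\Delta_m$. For $m\ge m_0$,
$$\frac{\Delta_{m-1}}{\Delta_m}\le\Big(\frac{m+1}{m-1}\Big)^2\le1+\frac{16}{m_0}.$$
Therefore
$$\int_T^{T'}\frac{\phi(t)}{t^2}\,dt\le\sum_{m=m_0}^{m_1}(j_m+1)\Delta_{m-1}\le\Big(1+\frac{16}{m_0}\Big)\Big[\Gamma\Big(1+\frac{2T'}\Theta\Big)+\frac{a+1}{m_0-1}\Big].$$
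Since $m_0-1\ge\sqrt T/2$ and $a+1\le\log_2(6n\sqrt d)$, this proves (3). ∎

### B. Proof of Theorem 1(b)

**Parameters.** Put $\xi=\eta/10$, $A_1=(\kappa+1)A_0$ and $Q=2^\ell$. By Bertrand's postulate, choose a prime $p$ with $4nA_0Q<p\le8nA_0Q$. Group the rounds into consecutive *frames* of length
$$F=q\lceil\log_2p\rceil+n .$$
As $\ell$ grows, $F=q\ell+\mathcal O(1)$. Fix $\ell$ so large that Lemma 3 applies and
$$F\le(1+\xi)q\ell=(1+\xi)h\ell/\Gamma . \tag{10}$$

Group the digits of Lemma 2 into *blocks* of $h$ consecutive positions. Block $j$ consists of an $h\times d$ matrix $U_j$ of solution digits and a zero-sum family $W_j=(W_{j,1},\dots,W_{j,n})$ of gradient digits. The solver produces one block every $N=hN_0$ steps.

Define
$$A_2=1+\log_2(2A_1),\qquad S=\frac T{(1+\xi)F},\qquad\psi(s)=\frac{\phi((1+\xi)Fs)}{h\ell}+A_2 .$$
By (4) and (10), for $T_0$ large,
$$\int_S^\infty\frac{\psi(s)}{s^2}\,ds\le(1+\xi)^2(1-\eta)+\frac{A_2}S\le1-\frac\eta2 .$$
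Choose $K$ and $T_0$ so large that Lemma 4 applies to $\psi$ with $\eta/2$ in place of $\eta$, and that
$$2N\psi(s)+2\le\xi s\qquad(s\ge S). \tag{11}$$
These choices do not depend on $\phi$. Assign the pairs of Lemma 4 to the frames in order.

**The algorithm.** Between frames, an agent stores an output $z$ in the unit ball $\mathcal B_0$ and a finite *log* of the solver steps since its last reset. Initially $z=0$ and the log is empty.

The agent recomputes its solver bits and its blocks from $f_i$ and the log. It *holds* block $j$ when the log has at least $Nj$ entries, and that block depends only on the first $Nj$ entries. If the relevant entries could not arise in an error-free run, it uses zeros for the corresponding bits and blocks. Thus every held block is zero-sum in its gradient part and has entries of size at most $2A_0Q$. Blocks that are not held, and block $0$, count as zero.

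For each held block $j$, the agent forms the sums (5) from its own digits. It lets $\mathcal B_j$ be the ball with center $\hat x_{hj}$ and radius $r_j=A_1Q^{-hj}$.

> **Algorithm 1: one frame at agent $i$, with assigned pair $(j,j')$.**
>
> 1. Perform one solver step and append the received bits to the log. *(One round.)*
> 2. Take part in the test on $(W_j,U_{j'})$, with digits reduced modulo $p$. Raise an alarm if a comparison fails. *($q\lceil\log_2p\rceil$ rounds.)*
> 3. Raise an alarm if $\|\nabla f_i(\hat x_{hl})-\hat g_{i,hl}\|>r_l$ for some held block $l$.
> 4. Flood the logical OR of this frame's alarms. *($n-1$ rounds.)*
> 5. If $J'$ blocks are held, set $z\leftarrow\mathrm{proj}_{\mathcal B_0}\circ\mathrm{proj}_{\mathcal B_1}\circ\dots\circ\mathrm{proj}_{\mathcal B_{J'}}(z)$.
> 6. If the OR is one, *reset*: erase the log, but keep $z$.

Step 2 fits the bit budget. Channel $e$ carries $qb_ed$ field elements in $q\lceil\log_2p\rceil$ rounds of $b_ed$ bits each.

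**Three facts.** Number the complete frames after $k_0$ by $1,2,\dots$, and let the state before frame 1 be arbitrary. These frames have no errors, so by strong connectivity every reset in them is simultaneous at all agents.

*Fact 1.* If $\mathcal B_1,\dots,\mathcal B_J$ contain $x^*$, then step 5 leaves $z$ within $2r_J$ of $x^*$. If all held balls contain $x^*$, then step 5 does not increase the error. Both statements hold because projecting onto a ball containing $x^*$ does not increase the distance to $x^*$.

*Fact 2.* After a reset there is no further alarm, and all held balls contain $x^*$. Indeed, the logs then record an error-free run of the solver. All agents hold the same blocks, so every test passes. The conditions of step 3 and the claim about the balls follow from (6).

*Fact 3.* Let $s\ge S$ and $J=\lfloor\psi(s)\rfloor$. If there is no reset in the first $NJ+\lceil s\rceil$ frames, then the balls $\mathcal B_1,\dots,\mathcal B_J$ of every agent contain $x^*$.

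To prove Fact 3, note that after $NJ$ frames every agent holds blocks $1,\dots,J$, and these stay fixed until a reset. All tests in the next $\lceil s\rceil$ frames pass. Lemma 4, (T1) and (T2) show that, for each $j\le J$, modulo $p$,
$$\sum_iW_{j,i}^{[i]}=0,\qquad U_j^{[1]}=\dots=U_j^{[n]} .$$
The entries have size at most $2A_0Q$ and $p>4nA_0Q$, so these identities hold over the integers. Hence the agents have the same $\hat x_{hj}$, and their own gradient estimates $\hat g^{[i]}_{i,hj}$ sum to zero. Step 3 raised no alarm, so $\|\nabla f(\hat x_{hj})\|\le nr_j$. Since $f$ is $n$-strongly convex, $\|\hat x_{hj}-x^*\|\le r_j$.

**The recovery time.** Let $t\ge T$, and put $s=t/((1+\xi)F)$ and $J=\lfloor\psi(s)\rfloor$. We claim that the error is at most $2r_J$ from the end of frame $2NJ+\lceil s\rceil$ onward.

Suppose that a reset occurs in the first $NJ+\lceil s\rceil$ frames. Then $NJ$ frames later every agent holds $J$ correct blocks, and the claim follows from Facts 1 and 2.

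Otherwise, Facts 1 and 3 bound the error by $2r_J$ from frame $NJ+\lceil s\rceil$ up to and including the frame of the first reset, if there is one. After that reset the error cannot increase, by Facts 1 and 2. This proves the claim.

Frame $2NJ+\lceil s\rceil$ ends within $F(2NJ+s+2)$ rounds of $k_0$. By (11), this is at most $t$. Therefore
$$\mathrm{err}_{k_0+t}\le2A_1\,2^{-h\ell(\psi(s)-1)}\le2^{-\phi(t)} .\qquad∎$$

### C. Proof of Theorem 2

A guarantee with exponent $\rho$ implies the guarantee with any smaller exponent. It therefore suffices to show that $\rho=\beta/\ln\Theta$, respectively $\rho=\beta/\ln J$ with $J=\log_2(1/\varepsilon)$, is eventually impossible for fixed $\beta>\Gamma$ and eventually possible for fixed $0<\beta<\Gamma$.

**Impossibility.** For $\rho_1$, apply (3) with $\phi(t)=\rho t-2$, $T=2/\rho$ and $T'=\Theta/\ln\Theta$. For $\rho_2$, apply it with $\phi(t)=\min\{\rho t-2,J\}$, $T=2/\rho$, $T'=J/\rho$ and $\Theta=\infty$. In both cases the left side is at least $\rho\ln(T'/T)-2/T$, which tends to $\beta$. The right side tends to $\Gamma$. Hence $\beta\le\Gamma$.

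**Achievability for $\rho_2$.** Fix $\eta$ with $\beta<(1-\eta)\Gamma$, and take $T=T_0$ and $\phi(t)=\min\{\rho t,J\}$. The integral in (4) is $\rho\big(1+\ln(J/(\rho T_0))\big)$, which tends to $\beta$. Also $\rho\le1/K$ eventually. So Theorem 1(b) gives the required bound for $t\ge T_0$. For $t<T_0$, the error is at most $2$, which is at most $4\cdot2^{-\rho t}$ once $\rho T_0\le1$.

**Achievability for $\rho_1$.** Fix an integer $m\ge2$ with $\beta/(1-1/m)<\Gamma$. Reserve one round in every $m$ for a backup procedure.

The backup works in epochs $l=0,1,\dots$. Epoch $l$ consists of five successive fresh runs of the solver with $Q=2$, each lasting $2^l\Theta$ steps. An outage of at most $\Theta$ rounds meets at most two runs. So at each agent at least three of the five results equal the error-free result, and a majority vote finds it.

Epoch $l$ is complete by round $10m2^l\Theta$. At any time $k\ge10m\Theta$, the last completed epoch therefore had runs of at least $k/(20m)$ steps. By (6), its result is within $2A_0\,2^{-k/(20mN_0)}$ of $x^*$. For large $\Theta$ this is at most $2^{-\rho k}$. The agents use this result as their output from time $10m\Theta$ onward. Since $t\le k=k_0+t$, it meets the required bound.

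Before that time, they output the estimate of Algorithm 1, run on the remaining rounds with
$$\rho'=\frac\rho{1-1/m},\qquad\phi(t')=\rho'\min\{t',10m\Theta\},\qquad T=T_0 .$$
The integral in (4) tends to $\beta/(1-1/m)<\Gamma$, so Theorem 1(b) applies for a fixed $\eta$ and all large $\Theta$. Among $t<10m\Theta$ consecutive rounds, Algorithm 1 uses $t'\ge(1-1/m)t-1$. If $t'\ge T_0$, the error is at most $2^{\rho'}2^{-\rho t}\le4\cdot2^{-\rho t}$. Otherwise $t\le2(T_0+1)$, and the error is at most $2\le4\cdot2^{-\rho t}$ for large $\Theta$. ∎

## VI. Examples

**Point-to-point links.** If every channel has one listener, then a crossing channel meets exactly two parts. Thus
$$b(\mathcal P)=\frac12\sum_{X\in\mathcal P}b(\{X,X^c\}),$$
and $\Gamma$ is half the minimum cut, with both directions counted. For an undirected graph with edge connectivity $\lambda$ and $b$ bits per dimension in each direction, $\Gamma=b\lambda$. On a ring this is $2b$. Checking the estimate and the gradient sum along spanning trees of the ring, with optimal time sharing, gives only $bn/(n-1)$.

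**A thin return link.** For two agents with bandwidths $b_{12}$ and $b_{21}$, we get $\Gamma=(b_{12}+b_{21})/2$. A single return bit per dimension makes the entire forward bandwidth usable for checking.

**Local broadcast.** Suppose that each agent has one channel of bandwidth $b$, heard by its out-neighbors. By strong connectivity, every part of a partition contains the sender of a crossing channel, so $\Gamma\ge b$. The partition into single agents gives equality. Hence $\Gamma=b$, whatever the topology.

On an undirected graph with $b=1$, the code of Lemma 3 is then explicit. Let $\mathcal L$ be the graph Laplacian, and let $p$ not divide the number of spanning trees. Take $D_i(y)=(\mathcal Ly)_i$ and $a_\sigma=1$. Agent $i$ broadcasts
$$y_i=\alpha_i+u,\qquad\text{where }\mathcal L\alpha=w .$$
Here $\alpha$ is a finite-field version of the Lagrange multiplier of the consensus constraint. Differences between neighbors certify that the gradient digits $w$ sum to zero. The common offset $u$, which the Laplacian does not see, carries a much finer digit of the solution.

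## VII. Conclusions

For deterministic algorithms on a known, synchronous, strongly connected network, we have identified the partition ratio $\Gamma$ as the exact asymptotic budget for recovering from unannounced outages. It sets the bound on $\int\phi(t)t^{-2}dt$, and it gives the optimal exponents $\Gamma/\ln\Theta$ and $\Gamma/\ln\ln(1/\varepsilon)$. The budget is attained by checking agreement in the kernel of a code that checks optimality. We have not determined the best values of $K$ and $T_0$, or whether the same constant can be reached without a common clock or without knowledge of the network.

## Appendix A. Useful facts

**Proposition 1** (Frank, Király and Király [17]). *Consider a finite hypergraph, possibly with parallel hyperedges, and a positive integer $h$. Suppose that every partition $\mathcal P$ of the vertices into at least two parts is crossed by at least $h|\mathcal P|$ hyperedges. Then one can choose a head in each hyperedge so that, for every nonempty proper vertex set $X$, at least $h$ hyperedges have their head in $X$ and another vertex outside $X$.*

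**Proposition 2.** *Let $(\omega_k)$ be the van der Corput sequence: $\omega_k=\sum_lk_l2^{-l-1}$ when $k=\sum_lk_l2^l$ in binary. Any $s$ consecutive terms visit a half-open interval $I\subseteq[0,1)$ at least $s|I|-2\log_2s-2$ times.*

*Proof.* Split the $s$ indices into aligned dyadic blocks, with at most two blocks of each size. There are at most $2\log_2s+2$ blocks. A block of size $2^l$ is mapped onto the points in $[0,1)$ of a translate of $2^{-l}\mathbb Z$. It therefore has at least $2^l|I|-1$ points in $I$. ∎

## Appendix B. Proof of Lemma 2

The bounds (6) hold for $m=0$, since $\|x^*\|\le1$ and $\|\nabla f_i(x^*)\|\le1+\kappa$. Suppose that they hold for $m-1$, and put $\delta=Q^{-m}$.

All agents run the same gradient iteration on $f/n$, with step size $1/\kappa$, starting from $\hat x_{m-1}$. At an iterate $x$, agent $i$ rounds $\nabla f_i(x)-\hat g_{i,m-1}$ to the nearest point of $(\delta/\sqrt d)\mathbb Z^d$ and floods the result. Everyone then knows each gradient to within $\delta/2$, so the next iterate satisfies
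$$\|x^+-x^*\|\le\Big(1-\frac1\kappa\Big)\|x-x^*\|+\frac\delta{2\kappa}.$$
All iterates stay within $A_0Q\delta$ of $x^*$. After $\lceil\kappa\ln(2A_0Q)\rceil$ iterations the distance is at most $\delta$. One further flood, at the last iterate, gives everyone each $\nabla f_i(x^*)$ to within $(\kappa+1)\delta$.

Each vector being rounded has norm at most $(\kappa+1)A_0Q\delta$. The rounded vector thus takes a number of values that is bounded independently of $m$. By strong connectivity, the whole stage fits in a fixed number $N_0$ of steps.

Let $\hat x_m$ be the last iterate rounded to $\delta\mathbb Z^d$. For $i<n$, let $\hat g_{i,m}$ be the estimate of $\nabla f_i(x^*)$ rounded to $\delta\mathbb Z^d$. Put $\hat g_{n,m}=-\sum_{i<n}\hat g_{i,m}$. Since $\sum_i\nabla f_i(x^*)=0$, all errors are at most $n(\kappa+1+\sqrt d)\delta\le A_0\delta$. This is (6).

Finally, set $u_m=Q^m(\hat x_m-\hat x_{m-1})$ and $w_{i,m}=Q^m(\hat g_{i,m}-\hat g_{i,m-1})$. These are integer vectors of norm at most $A_0+A_0Q\le2A_0Q$, and $\sum_iw_{i,m}=0$. ∎
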